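# Rounding eigenvectors of signed networks: short proofs of a corrected guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflicting groups in a signed network can be found by maximizing a Rayleigh quotient over $\{0,-1,q\}^n$, a problem known as MAX-DRQ. Tzeng, Ordozgoiti and Gionis state that their algorithm RandomRound, which rounds the leading eigenvector, is an $\mathcal O(q\sqrt n)$-approximation in expectation. We show that this is false as stated: for every $q\ge2$, the expected objective can be negative. We then give short proofs for two repairs. If outputs of negative value are replaced by a solution of value zero, the expected approximation factor is at most $4(q\sqrt n+2q^2)$. This is $\mathcal O(q\sqrt n)$ for $q\le\sqrt n$, and the $q^2$ term is unavoidable. If instead one suitably sampled coordinate is forced to be nonzero, the factor is $q\sqrt n$ for all $q$ and $n$. For $q=1$ no repair is needed, and we prove the factor $\sqrt n+2$.

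## 1 Introduction

In a signed network, each edge records either agreement or hostility. A basic task is to locate groups that agree internally and oppose one another, while leaving the other nodes unassigned. Tzeng, Ordozgoiti and Gionis [5] approach this task through a sequence of *maximum discrete Rayleigh quotient* (MAX-DRQ) problems. Their main theorem [5, Theorem 1] says that RandomRound, which rounds the coordinates of the leading eigenvector independently, is a $(q\sqrt n)$-approximation. The precise inequality in their proof bounds the expected objective, with a factor of about $q\sqrt n+2q^2$.

In this paper we seek a simpler proof of that guarantee. The statement itself first needs a correction. The published proof bounds a sum term by term although its coefficients have both signs, and the conclusion fails for every $q\ge2$.

We show that the guarantee holds, up to an absolute constant and with the same rounding probabilities, once a draw of negative value is replaced by a single node, which has value zero (Theorem 1). The proof consists of one pointwise inequality and one expectation of a product of independent variables. It uses no conditioning on the norm, no Bayes' rule and no Jensen's inequality.

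Two independent arguments complement this result. For $q=1$, we prove the $\mathcal O(\sqrt n)$ guarantee for the algorithm exactly as published (Theorem 2). For all $q$, we obtain the factor $q\sqrt n$, with no hidden constant, by changing at most one coordinate of the output (Theorem 3). The proof of the latter is a single identity.

## 2 Related work

**Eigenvector rounding.** Bonchi et al. [3] introduced the case $q=1$ of RandomRound. Their analysis is the model for the one in [5], and for an extension to approximate eigenvectors [6]. The proof of [3, Theorem 4.2] contains the sign problem described in Section 4. Our Theorem 2 proves its $\mathcal O(\sqrt n)$ conclusion for signed graphs.

**Ratio objectives.** The closest simple argument is due to Bhaskara et al. [2, Lemma 2.2]. Working over $\{-1,0,1\}^n$, they divide the expected numerator by the expected denominator, and then find a good outcome by the method of conditional expectations. Equation (1) below is their calculation adapted to our setting. It shows that a good outcome exists, but does not bound the expected quotient of a draw.

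**Reweighting** is a classical way to handle ratios. Midzuno [4] made a ratio estimator unbiased by selecting one sample unit with probability proportional to its size; see the survey by Arratia et al. [1]. Theorem 3 applies this idea to the calculation of [2]. The proof of Theorem 1 combines two other standard devices: Riesz-product weights, and cancellation between two scales as in Richardson extrapolation. We are not aware of an earlier use of these devices for MAX-DRQ.

## 3 Preliminaries

Let $A\in\{-1,0,1\}^{n\times n}$ be the adjacency matrix of a simple undirected signed graph, so $A$ is symmetric with zero diagonal. We assume that the graph has an edge, since otherwise every solution is optimal. Let $\lambda$ be the largest eigenvalue of $A$, and let $\mathbf v$ be any corresponding unit eigenvector. A test vector supported on one edge shows that $\lambda\ge1$.

For $\mathbf x\neq\mathbf 0$, the *value* of $\mathbf x$ is $\rho(\mathbf x)=\mathbf x^TA\mathbf x/\mathbf x^T\mathbf x$. We set $\rho(\mathbf 0)=0$ and $\rho^+=\max\{\rho,0\}$. The identity and all-ones matrices are $I$ and $J$.

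**Note.** Complete proofs are in the supplementary material. They do not rely on any result from the cited papers.

## 4 Problem formulation

For a positive integer $q$, MAX-DRQ asks for
$$
OPT=\max\{\rho(\mathbf x):\mathbf x\in\{0,-1,q\}^n\setminus\{\mathbf 0\}\}.
$$
We have $0<OPT\le\lambda$, where the first inequality comes from a single edge. A randomized algorithm is an *$\alpha$-approximation* if its expected value is at least $OPT/\alpha$.

Put $g_i=q$ if $v_i\ge0$, and $g_i=-1$ otherwise. The rounding of [5] is as follows.

---
**Algorithm 1:** RandomRound$(\mathbf v,q)$

Independently for each $i$, set $u_i\leftarrow g_i$ with probability $v_i/g_i$, and $u_i\leftarrow0$ otherwise;

**return** $\mathbf u$;

---

Throughout, $\mathbf u$ denotes this output. Write $Q=\mathbf u^TA\mathbf u$ and $S=\mathbf u^T\mathbf u$, so that $Q=S\rho(\mathbf u)$. Let $\mu_i=\mathbb E[u_i^2]=g_iv_i$. The coordinates are independent, $\mathbb E[\mathbf u]=\mathbf v$, and $A$ has zero diagonal. Hence
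$$
\mathbb E[Q]=\lambda,\qquad \mu:=\mathbb E[S]=\sum_i\mu_i\le q\|\mathbf v\|_1\le q\sqrt n. \tag{1}
$$

**The published claim.** The inequality asserted in [5, Supplementary § B] implies
$$
\mathbb E[\rho(\mathbf u)]\ge\frac\lambda K,\qquad\text{where } K:=q\sqrt n+2q^2. \tag{2}
$$
There, the term $2q^2$ is then absorbed into $\mathcal O(q\sqrt n)$. The argument goes through the identity
$$
\mathbb E[\rho(\mathbf u)]=\sum_{i\ne j}A_{ij}v_iv_jW_{ij},\qquad
W_{ij}=\mathbb E\left[\frac1{g_i^2+g_j^2+\sum_{\ell\ne i,j}u_\ell^2}\right], \tag{3}
$$
which holds by independence, because $u_iu_j$ vanishes unless $u_i=g_i$ and $u_j=g_j$. Each $W_{ij}$ is then replaced by a lower bound. This step is invalid when $A_{ij}v_iv_j<0$.

Four nodes suffice to refute (2). Take $A=I-J$, $\mathbf v=\frac12(1,1,-1,-1)^T$ and $q=4$. We have $W_{13}\le1/17$, and the event $u_1=u_2=0$ gives $W_{34}\ge\frac12(7/8)^2$. Therefore
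$$
\mathbb E[\rho(\mathbf u)]=2W_{13}-\tfrac12W_{12}-\tfrac12W_{34}\le\tfrac2{17}-\tfrac{49}{256}<0 .
$$

## 5 Proposed reweighting approach

The difficulty in (3) is the random denominator, and we avoid taking its expectation. If a random weight $H$ satisfies $0\le HS\le K$, then
$$
HQ=HS\,\rho(\mathbf u)\le K\rho^+(\mathbf u).
$$
It is therefore enough to find such a weight with $\mathbb E[HQ]=\Omega(\lambda)$.

A product weight with independent mean-one factors simply moves the mean of $\mathbf u$ from $\mathbf v$ to some $\mathbf v+\mathbf w$. The eigenvector equation controls every term of $(\mathbf v+\mathbf w)^TA(\mathbf v+\mathbf w)$ except $\mathbf w^TA\mathbf w$. Subtracting a multiple of a second product cancels that term. This gives Theorem 1.

Alternatively, we can build a weight into the algorithm. If outcomes are reweighted in proportion to $S$, the denominator cancels outright. This gives Theorem 3.

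## 6 Approximating the maximum discrete Rayleigh quotient

Section 6.1 analyzes the distribution of Algorithm 1, and Section 6.2 analyzes its reweighted version.

### 6.1 Independent rounding

A vector with one nonzero coordinate has value zero. Returning such a vector whenever $\rho(\mathbf u)\le0$ gives a feasible solution of value $\rho^+(\mathbf u)$.

**Theorem 1** *For every signed graph, unit leading eigenvector $\mathbf v$ and integer $q\ge1$, the output of* RandomRound *satisfies*
$$
\mathbb E[\rho^+(\mathbf u)]\ \ge\ \frac{\lambda}{4(q\sqrt n+2q^2)} .
$$
*In particular, with the single-node fallback,* RandomRound *is a $(12q\sqrt n)$-approximation whenever $q\le\sqrt n$.*

For $q=1$, the fallback can be dropped.

**Theorem 2** *If $q=1$, then $\mathbb E[\rho(\mathbf u)]\ge\lambda/(\sqrt n+2)$.*

The next lemma shows that both qualifications in Theorem 1 are necessary. The fallback cannot be dropped for any $q\ge2$. Even with the fallback, the factor $\mathcal O(q\sqrt n)$ requires $q=\mathcal O(\sqrt n)$.

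**Lemma 1** *(a) For each $q\ge2$ and all sufficiently large even $n$, some signed graph on $n$ nodes has a unit leading eigenvector for which $\mathbb E[\rho(\mathbf u)]<0$. For $q\ge3$, the largest eigenvalue can be taken to be simple.*

*(b) For all $q\ge1$ and $n\ge2$, there is an instance with $OPT=1$ and $\mathbb E[\rho^+(\mathbf u)]=1/(2q^2)$.*

### 6.2 Seeded rounding

Our second repair selects one node, the *seed*, and forces it into the solution. The rounding still takes linear time, and its output is never zero.

---
**Algorithm 2:** SeededRound$(\mathbf v,q)$

$\hat{\mathbf u}\leftarrow$ RandomRound$(\mathbf v,q)$;

Independently draw one index $i$ with probability $\mu_i/\mu$, and set $\hat u_i\leftarrow g_i$;

**return** $\hat{\mathbf u}$;

---

**Theorem 3** *For every signed graph, unit leading eigenvector $\mathbf v$ and integer $q\ge1$,* SeededRound *is a $(q\sqrt n)$-approximation. More precisely,*
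$$
\mathbb E[\rho(\hat{\mathbf u})]=\frac\lambda\mu\ge\frac{OPT}{q\sqrt n}.
$$

The same guarantee can be obtained from repeated calls to the unmodified Algorithm 1.

**Corollary 1** *Run* RandomRound *repeatedly, stopping after each draw with probability $S/(q^2n)$. The last draw is a $(q\sqrt n)$-approximation, and the expected number of draws is at most $q^2n$.*

## 7 Conclusions and future work

The $\mathcal O(q\sqrt n)$ guarantee for the expected value of one RandomRound draw is true for $q=1$ and false for each $q\ge2$. Reweighting gives short proofs that it is restored by discarding negative values when $q\le\sqrt n$, and by adding a seed for every $q$.

We leave two questions open. First, we do not know whether the constant $4$ in Theorem 1 can be reduced to $1$, which would match (2) exactly. Our proof gives $4/3+o(1)$ when $q=o(\sqrt n)$. Second, the full procedure of [5] rounds both $\mathbf v$ and $-\mathbf v$ and chooses between the results by angle. Neither their theorem nor ours analyzes that choice.

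# Supplementary material

## A Proof of Theorem 1

**Proof:** Recall that $K=q\sqrt n+2q^2\ge\mu$. The variables $x_i=(\mu_i-u_i^2)/K$ are independent, have mean zero, and are at least $-1/2$. Define
$$
P_t=\prod_i(1+tx_i)\quad(t=1,2),\qquad H=P_1-\tfrac14P_2 .
$$
From $0\le1+2x_i\le(1+x_i)^2$ and $0\le 1+x_i\le e^{x_i}$, we get $0\le P_2\le P_1^2$ and $0\le P_1\le e^{1-S/K}<4$. Thus $0\le H\le e^{1-S/K}$. Since $ye^{1-y}\le1$ for all $y$, it follows that $0\le HS\le K$, and so
$$
HQ\le K\rho^+(\mathbf u). \tag{4}
$$

Let $w_i=\mathbb E[u_ix_i]=v_i(\mu_i-g_i^2)/K$. Then $\langle\mathbf v,\mathbf w\rangle\ge-q^2/K\ge-1/2$. For $i\ne j$, independence gives $\mathbb E[P_tu_iu_j]=(v_i+tw_i)(v_j+tw_j)$. As $A$ has zero diagonal and $A\mathbf v=\lambda\mathbf v$,
$$
\mathbb E[P_tQ]=\lambda+2t\lambda\langle\mathbf v,\mathbf w\rangle+t^2\,\mathbf w^TA\mathbf w .
$$
The last term cancels in $\mathbb E[HQ]$. Taking expectations in (4) therefore yields
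$$
K\,\mathbb E[\rho^+(\mathbf u)]\ \ge\ \mathbb E[HQ]=\lambda\left(\tfrac34+\langle\mathbf v,\mathbf w\rangle\right)\ \ge\ \frac\lambda4. \qquad\square
$$

## B Proof of Theorem 2

**Proof:** For $q=1$, each $u_i^2$ is $0$ or $1$. Equation (3) says that $\mathbb E[\rho(\mathbf u)]=\mathbb E[F]$, where
$$
F=\sum_{i\ne j}\frac{A_{ij}v_iv_j}{S+2-u_i^2-u_j^2}.
$$
We claim that $F\ge\lambda/(S+2)$ for every outcome. For $S=0$ this is an equality. For $S\ge1$, checking the three cases $u_i^2+u_j^2=0,1,2$ shows that
$$
\frac{S+2}{S+2-u_i^2-u_j^2}=1+\frac{u_i^2+u_j^2}{S+1}+\frac{2u_i^2u_j^2}{S(S+1)} .
$$
Put $y_i=u_i^2v_i$. Since $\mathbf y^TA\mathbf v=\lambda\|\mathbf y\|_2^2$, we obtain
$$
(S+2)F=\lambda+\frac2{S+1}\left(\lambda\|\mathbf y\|_2^2+\frac{\mathbf y^TA\mathbf y}{S}\right).
$$
The vector $\mathbf y$ has at most $S$ nonzero entries, so $|\mathbf y^TA\mathbf y|\le\|\mathbf y\|_1^2\le S\|\mathbf y\|_2^2$. As $\lambda\ge1$, the claim follows. By convexity and (1), $\mathbb E[F]\ge\lambda/(\mu+2)\ge\lambda/(\sqrt n+2)$. $\square$

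## C Proof of Lemma 1

**Proof:** (a) Split $n=2N\ge8$ nodes into two equal halves. Let $\mathbf v$ equal $1/\sqrt n$ on the first half and $-1/\sqrt n$ on the second. Take $A=I-J+B$, with one of two choices of $B$:

- $B=0$. Then $\mathbf v$ is a leading eigenvector and $\lambda=1$.
- $B$ is the adjacency matrix of two $N$-cycles, one on each half. Then $\mathbf x^TA\mathbf x\le3\|\mathbf x\|_2^2$, with equality exactly when $\mathbf x$ is constant on each half and sums to zero. So $\lambda=3$ is simple, with eigenvector $\mathbf v$.

The weight $W_{ij}$ depends only on the signs of $v_i$ and $v_j$. Within either half, the entries of $A$ sum to $-N(N-\lambda)$. Hence (3) becomes
$$
\mathbb E[\rho(\mathbf u)]=\frac\lambda2(W_{++}+W_{--})-\frac N2(W_{++}-2W_{+-}+W_{--}).
$$

For $z\in[0,1]$, define
$$
a=1-\frac{1-z^{q^2}}{q\sqrt n},\qquad b=1-\frac{1-z}{\sqrt n},\qquad c=z^{q^2-1}b .
$$
Here $a$ and $b$ are the values of $\mathbb E[z^{u_\ell^2}]$ on the two halves. By independence and $1/m=\int_0^1z^{m-1}dz$, the weights $W_{++},W_{+-},W_{--}$ are the integrals over $[0,1]$ of $z(ab)^{N-2}$ times $c^2$, $ac$, $a^2$, respectively. Substituting $z=1-s/\sqrt n$ gives
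$$
\sqrt n\,\mathbb E[\rho(\mathbf u)]=\int_0^{\sqrt n}z(ab)^{N-2}\left(\frac\lambda2(a^2+c^2)-\frac N2(a-c)^2\right)ds .
$$

Fix $q$ and $s$, and let $n\to\infty$. Then
$$
a=1-\frac{qs}n+\mathcal O(n^{-3/2}),\qquad b=1-\frac sn,\qquad c=1-\frac{(q^2-1)s}{\sqrt n}+\mathcal O(n^{-1}).
$$
To dominate the integrand, note that $a,c\in[z^{q^2},1]$, so $|a-c|\le q^2s/\sqrt n$. Also, $(ab)^{N-2}\le b^{N-2}\le e^{-s/4}$. The integrand is therefore at most $e^{-s/4}(\lambda+q^4s^2/4)$ in absolute value. By dominated convergence,
$$
\sqrt n\,\mathbb E[\rho(\mathbf u)]\ \longrightarrow\ \int_0^\infty e^{-(q+1)s/2}\left(\lambda-\frac{(q^2-1)^2s^2}4\right)ds=\frac{2\left(\lambda-2(q-1)^2\right)}{q+1}.
$$
The limit is negative for $\lambda=1$ and $q\ge2$, and for $\lambda=3$ and $q\ge3$.

(b) Take one positive edge and $n-2$ isolated nodes, with $\mathbf v=(1,1,0,\dots,0)^T/\sqrt2$. Here $OPT=\lambda=1$. The output has value $1$ if both endpoints are selected, which happens with probability $1/(2q^2)$. Otherwise it has value $0$. $\square$

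## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3:** Given that the seed is $i$, the vector $\hat{\mathbf u}$ is distributed as $\mathbf u$ conditioned on $u_i=g_i$, because the coordinates are independent. Since $\mu_i=g_i^2\,\mathbb P(u_i=g_i)$, Equation (1) gives
$$
\mathbb E[\rho(\hat{\mathbf u})]
=\sum_{i:\,\mu_i>0}\frac{\mu_i}\mu\,\mathbb E[\rho(\mathbf u)\mid u_i=g_i]
=\frac1\mu\sum_i\mathbb E[u_i^2\rho(\mathbf u)]
=\frac{\mathbb E[Q]}\mu=\frac\lambda\mu\ge\frac{OPT}{q\sqrt n}. \qquad\square
$$

**Proof of Corollary 1:** The stopping rule is well defined because $S\le q^2n$. Each round stops with probability $\mu/(q^2n)$, and $\mu\ge\|\mathbf v\|_1\ge1$. So the expected number of draws is at most $q^2n$. The last draw equals $\mathbf x$ with probability $\mathbb P(\mathbf u=\mathbf x)\,\mathbf x^T\mathbf x/\mu$. Its expected value is thus $\mathbb E[S\rho(\mathbf u)]/\mu=\lambda/\mu\ge OPT/(q\sqrt n)$. $\square$
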